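# The Exact Detection Boundary for a High-Dimensional Mediation Effect with Arbitrary Exposure–Mediator Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small a mediation effect can be detected by a test that is valid over the whole composite null hypothesis, when the mediators are high-dimensional and the exposure–mediator coefficients are unrestricted? We answer this question in the Gaussian linear structural equation model with unknown covariance and capped-$\ell_1$ sparse mediator–outcome coefficients. For every exposure–mediator vector, the local minimax detection boundary is the value of an explicit convex program, and a single polynomial-time test attains it. The constant is exact at alternatives much sparser than the assumed sparsity bound $s$. Near the null at which both coefficient vectors vanish, the boundary has order $s\log p/n$. For dense exposure–mediator coefficients, it depends on the largest coefficient rather than on the Euclidean norm. We also find the exact boundary for tests tailored to one alternative. It is smaller by a factor of at most $\sqrt2$ and has a phase transition at $s=p^{1/4}$.

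## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through intermediate variables. For $n$ subjects with exposure $A\in\mathbb R^n$, mediators $M\in\mathbb R^{n\times p}$ and outcome $Y\in\mathbb R^n$, the linear structural equation model is
$$
M=A\beta_A^\top+E,\qquad Y=A\theta_A+M\theta_M+Z. \tag{1}
$$
The mediation effect is $\gamma=\beta_A^\top\theta_M$, and the hypothesis of interest is $\mathrm H_0:\gamma=0$. This hypothesis is singular at the *double null* $\beta_A=\theta_M=0$. It also contains configurations in which many weak mediators cancel a strong one. Moreover, an exposure such as smoking may affect so many mediators that $\beta_A$ cannot be estimated consistently.

Zhou et al. [1] and Guo et al. [2] constructed tests under structural conditions that exclude the double null. Lin, Guo, Sun and Lin [3] posed the problem studied here: test $\mathrm H_0$ validly in all its cases, with no restriction on $\beta_A$, assuming only that $\theta_M$ has capped-$\ell_1$ sparsity $s\ll\sqrt n/\log p$. For well-conditioned Gaussian errors, their power guarantee requires $|\gamma|$ to be at least of order
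$$
\frac{1+\|\beta_A\|_2}{\sqrt n}+\frac{\sqrt{p\log(pn)}}{n}. \tag{2}
$$
Their simulations show a substantial loss of power, which they attribute to insisting on validity. They give no lower bound, so it is unknown how much of this loss is necessary. Their eigenvalue condition on $(A,M)$ also keeps $\|\beta_A\|_2$ bounded.

Related work does not settle the question. Lahiry et al. [4] remove sparsity when $p\asymp n$, assuming a known covariance and signal strengths bounded away from zero. Optimal tests are available for a single mediator [5]. If $\beta_A$ were known, $\gamma$ would be a linear functional. Its rates were studied in [6, 7], and Xie and Huang [8] determine them for arbitrary loadings, under exact sparsity $s\lesssim\sqrt n/\log p$, up to logarithmic factors. Such rates vanish with the loading and therefore cannot describe the double null.

We determine the detection boundary for every $\beta_A$, including its constant, and construct one test that attains it. Not knowing $\beta_A$ turns out to have two effects. It adds the usual variance term, and it places an explicit *floor* under the bias that debiasing can achieve. Table 1 lists three special cases. We also determine what can be gained by tailoring the test to one alternative. Finally, we show that the size of the test in [3] can tend to one at the double null when $p$ is large.

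**Table 1.** The smallest detectable effect in three regimes. Corollary 1 gives the precise conditions.

| Regime | Local minimax boundary |
|---|---|
| Near the double null, $s=p^{\vartheta+o(1)}$, mediator error variances $v$ | $2\sigma\sqrt{v(1-2\vartheta)}\;s\log p/n$ |
| Dense, strong $\beta_A$ | $\sigma\lVert\beta_A\rVert_\infty\, s\sqrt{2\log p/n}$ |
| Strong signal, concentrated $\Sigma^{-1}\beta_A$ | That of Sobel's test [9] in fixed dimension |

Several ingredients come from earlier work.

- Trading worst-case bias against variance, and the associated duality, follow Donoho [10] and Armstrong, Kolesár and Kwon [11]. They treat known functionals on convex classes.
- The initial estimator combines the square-root Lasso [12] with debiasing and thresholding as in [13, 14].
- The thresholds for detecting and for locating sparse normal means are due to [15, 16] and [17], respectively. See [18] for correlated noise and [19] for priors with unequal inclusion probabilities.

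The main new step is a least favorable prior for the bilinear null. It changes both coefficient vectors on a common random set of mediators, and it applies to every $\beta_A$ and every well-conditioned covariance.

Section 2 describes the test, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

**Notation.** We write $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$, $x_+=\max(x,0)$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The map $\mathrm{soft}(x,\lambda)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts coordinatewise. The $j$th column of a matrix $D$ is $D_j$, and $e_j$ is the $j$th basis vector. Parameters may depend on $n$. We write $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

## 2 Testing the Mediation Effect in High Dimensions

### 2.1 Estimating the Mediation Effect

The exposure is fixed, or conditioned upon, and scaled so that $\|A\|_2^2=n$. The rows of $E$ are i.i.d. $N(0,\Sigma)$, and $Z\sim N(0,\sigma^2I_n)$ is independent of $E$. The unknown parameter is $\xi=(\beta_A,\theta_A,\theta_M,\Sigma,\sigma)$. Set
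$$
b=\sqrt n\,\beta_A,\qquad t=\sqrt n\,\theta_M/\sigma,\qquad a=\|t\|_\Sigma,
$$
so that $\gamma=\sigma b^\top t/n$. Given a sparsity bound $s$, a level $\alpha\in(0,1)$ and a target power $1-\alpha'\in(\alpha,1)$, define
$$
\tau=\sqrt{2\log p},\qquad \rho=s\tau,\qquad \ell=\log(p/\rho^2),\qquad \delta=z_\alpha+z_{\alpha'}>0 .
$$

Let $m=n-1$, and let the rows of $Q\in\mathbb R^{m\times n}$ be an orthonormal basis of the orthogonal complement of $A$. We use the statistics
$$
x=M^\top A/\sqrt n=b+\bar E,\qquad D=QM/\sqrt n,\qquad y=QY=\sigma(Dt+\bar Z).
$$
Here $\bar E\sim N(0,\Sigma)$, $\bar Z\sim N(0,I_m)$, and the rows of $D$ are i.i.d. $N(0,\Sigma/n)$. These three objects are independent.

We first estimate $\sigma t$. Let $\tilde t$ minimize $\|y-Dv\|_2+\lambda_1\|v\|_1$ over $v$, where $\lambda_1=3\max_j\|D_j\|_2\sqrt{\log p/m}$. Let $w^{(j)}$ minimize $\|e_j-D^\top w\|_\infty$ over $\|w\|_2\le1$. Put
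$$
\hat\sigma=\frac{\|y-D\tilde t\|_2}{\sqrt m},\qquad
\check t_j=\tilde t_j+w^{(j)\top}(y-D\tilde t),\qquad
\hat t=\mathrm{soft}\big(\check t,\hat\sigma(\tau+1)\big).
$$
Thresholding gives an $\ell_1$ error bound with leading constant one (Lemma 2), which is needed for an exact result.

With $\hat a=\|D\hat t\|_2/\hat\sigma$, let $(\hat\lambda,\hat w)$ solve the convex program
$$
\hat\omega=\min_{\lambda,w}\Big\{\rho\lambda+\delta(\hat a^2+\|w\|_2^2)^{1/2}:\ \|x-D^\top w\|_\infty\le\lambda,\ \lambda\ge\sqrt\ell\Big\}. \tag{3}
$$
The estimator of the mediation effect is
$$
\hat\gamma=n^{-1}\{x^\top\hat t+\hat w^\top(y-D\hat t)\}. \tag{4}
$$

### 2.2 Test Procedure

Let $\hat S=(\hat a^2+\|\hat w\|_2^2)^{1/2}$. Against $\gamma>0$ we use
$$
\phi=\mathbb I\big\{n\hat\gamma/\hat\sigma>\rho\hat\lambda+z_\alpha\hat S+\hat\omega/\log\ell\big\}.
$$
The three terms account for bias, sampling error and lower-order remainders. The test requires $p+2$ convex programs and no knowledge of $\beta_A$, $\Sigma$ or $\sigma$.

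**Remark 1.** A two-sided test is obtained by applying $\phi$ at level $\alpha/2$ to both $Y$ and $-Y$. The optimality statements below concern the one-sided test.

## 3 Theoretical Results

### 3.1 Assumptions

Let $\Xi(s)$ be the set of parameters that satisfy (A1). We assume (A2) throughout, except in Proposition 1.

**(A1)** The eigenvalues of $\Sigma$ lie in $[1,\kappa]$ for a constant $\kappa$, and
$$
s(\xi):=\sum_{j=1}^p\min\Big\{\frac{|\theta_{M,j}|}{\sigma\sqrt{2\log p/n}},\,1\Big\}\le s .
$$

**(A2)** $s\to\infty$, $\ s\log p\ll\sqrt n$, and $s^2\log p\ll p$.

The sparsity measure in (A1) is that of [3, 13], and the lower eigenvalue bound fixes the units of the mediators. There is no condition on $\beta_A$, $\theta_A$, $\|\theta_M\|_2$ or the sparsity of $\Sigma^{-1}$. The last part of (A2) says that $\ell\to\infty$. It follows from the second part when $p\ge n$.

A sequence of tests $\psi$ is called *valid* if
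$$
\limsup_{n\to\infty}\ \sup_{\xi\in\Xi(s):\,\gamma=0}\mathbb E_\xi\psi\le\alpha .
$$

### 3.2 Validity and Optimality

For $r,\lambda,\mu\ge0$, define
$$
\mu_j(\lambda)=\frac{(\lambda-|b_j|)_+}{\sqrt{\Sigma_{jj}}},\qquad I_r(\mu)=\mu^2-\tfrac12(\mu-r)_+^2 .
$$
The floor $L_r$ and the boundary $\Gamma_r$ are given by
$$
L_r=\min\Big\{\lambda\ge0:\ \sum_{j=1}^p e^{-I_r(\mu_j(\lambda))}\le\rho^2\ell\Big\}, \tag{5}
$$
$$
\omega_r=\min_{u\in\mathbb R^p}\Big\{\rho\max\big(L_r,\|b-\Sigma u\|_\infty\big)+\delta\big(a^2+\|u\|_\Sigma^2\big)^{1/2}\Big\},\qquad \Gamma_r=\frac{\sigma\omega_r}{n}. \tag{6}
$$
We need only $r=0$ and $r=r_*:=\sqrt{2\log\rho}$. In the latter case we write $I_*,L_*,\omega_*,\Gamma_*$. Informally, $L_0$ is the level exceeded by about $\rho^2$ coordinates of $|x|$.

Consider any sequence of alternatives $\xi\in\Xi(s)$ with $\gamma>0$, and put $k=\limsup s(\xi)/s$. Let $\mathcal N(\xi)$ consist of the parameters obtained from $\xi$ by replacing $b$ with any $b'$ such that
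$$
b'^\top t=b^\top t,\qquad \|b'-b\|_2\le\omega_0/(\log\ell)^{1/4}.
$$
These perturbations preserve the mediation effect and change Sobel's standard error by $o(\Gamma_0)$.

**Theorem 1.** *The following statements hold.*

- *(Validity.) The test $\phi$ is valid. The same bound holds over the larger null $\gamma\le0$.*
- *(Power.) If $\liminf\gamma/\Gamma_0>1+k$, then*
$$\liminf_{n\to\infty}\ \inf_{\xi'\in\mathcal N(\xi)}\mathbb E_{\xi'}\phi\ge1-\alpha'.$$
- *(Optimality.) If $\limsup\gamma/\Gamma_0<1-k$, then every valid test $\psi$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{\xi'\in\mathcal N(\xi)}\mathbb E_{\xi'}\psi<1-\alpha'.$$

If the alternative is much sparser than the assumed bound, then $k=0$ and the two thresholds coincide. This is the adaptive setting of [7, 8]. In that setting $\Gamma_0$ is the exact local minimax boundary for every $\beta_A$.

A test may do better at one alternative by giving up power nearby. The next theorem measures this super-efficiency exactly.

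**Theorem 2.** *The following statements hold.*

- *(Impossibility.) If $\limsup\gamma/\Gamma_*<1-k$, then every valid test satisfies $\limsup\mathbb E_\xi\psi<1-\alpha'$.*
- *(Attainment.) Suppose that $s\le p^{\vartheta}$ for some $\vartheta<1/2$. If $\liminf\gamma/\Gamma_*>1+k$, then some valid test, depending on $\xi$, satisfies $\liminf\mathbb E_\xi\psi\ge1-\alpha'$.*

Both lower bounds remain true when $\Sigma$ and $\sigma$ are known.

**Corollary 1.** *We have $\Gamma_*\le\Gamma_0\le\sqrt2\,\Gamma_*$. Moreover, $\Gamma_0\sim\Gamma_*$ if $s=p^{o(1)}$ or if $\Gamma_*\gg\sigma s\log p/n$. The boundaries take the following forms.*

*(i) Suppose that $\Sigma_{jj}=v$ for all $j$, that $\log s/\log p\to\vartheta\in[0,1/2)$, and that $\|b\|_2+\|t\|_2\ll s\log p$. Then*
$$
\Gamma_0\sim\frac{2\sigma\sqrt v\,s\log p}{n}\sqrt{1-2\vartheta},\qquad
\Gamma_*\sim\frac{2\sigma\sqrt v\,s\log p}{n}\times\begin{cases}1-\sqrt\vartheta,&\vartheta\le1/4,\\ \sqrt{1/2-\vartheta},&\vartheta\ge1/4.\end{cases}
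$$

*(ii) Suppose that more than $\rho^2\ell$ coordinates satisfy $|b_j|=\|b\|_\infty\gg\tau$, and that $\|t\|_2\ll\rho\|b\|_\infty$. Then*
$$\Gamma_0\sim\Gamma_*\sim\sigma\|\beta_A\|_\infty\, s\sqrt{2\log p/n}.$$

*(iii) Suppose that $S:=(a^2+b^\top\Sigma^{-1}b)^{1/2}\gg s\log p$ and $\delta\|\Sigma^{-1}b\|_1\le\rho S$. Then*
$$\Gamma_0\sim\Gamma_*\sim\delta\sqrt{(\theta_M^\top\Sigma\theta_M+\sigma^2\beta_A^\top\Sigma^{-1}\beta_A)/n}.$$

In (i) and (ii) the boundaries do not depend on $\delta$, so when $k=0$ the best attainable power jumps from $\alpha$ to one across them. In (i), effects far below $n^{-1/2}$ are detectable. In (ii), the boundary does not grow with the number of affected mediators. In (iii), uniform validity has no first-order cost. The term of order $\sqrt p/n$ in (2) appears in none of these cases.

Projecting out $A$ makes the loading $x$ independent of the design $D$. Without this step, validity can fail.

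**Proposition 1.** *Let the $A_i$ be independent random signs, and let $\Sigma=I_p$, $\sigma=1$, $\beta_A=\theta_M=0$, $\theta_A=1$ and $p=n^3$. Consider the test of [3] with Lasso tuning parameter $\lambda_n=4\sqrt{\log p/n}$ and consistent variance estimators. Its rejection probability tends to one.*

This example meets the conditions of the validity theorem in [3] if the norm-subGaussian parameter of $E_i$ may grow with $p$. Their lower eigenvalue bound forces that parameter to be at least of order $\sqrt p$.

## 4 Concluding Remarks

Formula (6) gives the price of validity under the composite null for arbitrary exposure–mediator coefficients. The test needs a sparsity bound, and Corollary 1(i) shows that the best attainable power really depends on that bound.

The results are asymptotic and assume Gaussian errors and a scalar exposure. Some remainders decay only logarithmically, and we make no claim about finite-sample performance. The upper bounds also apply to exactly $s$-sparse $\theta_M$, but the lower bounds use the capped-$\ell_1$ class. Exact constants under exact sparsity, or when $s\log p\gtrsim\sqrt n$, are not determined here.

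## Appendix A Proofs of the Main Results

The proofs use the lemmas of Appendix B. We prove uniform statements along arbitrary sequences of parameters, and take $\sigma=1$ by scale equivariance. Put $\eta=\sqrt{\log p/n}$, so that $\rho\eta\to0$ by (A2). The constant $C$ may change from line to line.

### Proof of validity and power in Theorem 1

By Lemmas 2 and 3, and since $\hat\omega=\rho\hat\lambda+\delta\hat S$, the test rejects exactly when
$$
b^\top t+B+\hat S(W-z_\alpha)>\rho\hat\lambda+\hat\omega\{1/\log\ell+O_P(\ell^{-1/5})\}.
$$
Here $W\sim N(0,1)$ and $|B|\le\rho\hat\lambda\,s(\xi)/s$. If $b^\top t\le0$, rejection implies $W>z_\alpha$ outside an event of vanishing probability. This proves validity.

Next, $\rho\hat\lambda+z_\alpha\hat S=\hat\omega-z_{\alpha'}\hat S$. The test therefore rejects if $W\ge-z_{\alpha'}$ and $b^\top t>(1+k+o_P(1))\hat\omega$. Along any sequence in $\mathcal N(\xi)$, the effect and the sparsity are those of $\xi$, and Lemma 5 gives $\hat\omega\le(1+o_P(1))\omega_0$. The power statement follows. ∎

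### Proof of the lower bounds in Theorems 1 and 2

Take $r=0$ for Theorem 1 and $r=r_*$ for Theorem 2, and write $L=L_r$ and $\omega=\omega_r$. Choose $\epsilon>0$ such that $0<b^\top t\le(1-k-3\epsilon)\omega$ for large $n$.

*Step 1: reduction.* The data are equivalent to $(x,D,y,y_0)$, where $y_0=A^\top Y/\sqrt n$. Keep $\Sigma$ and $\sigma$ fixed. To a pair $(b_1,t_1)$, attach the direct effect $\theta_A-b_1^\top(t_1-t)/n$. Then
$$
y_0=\sqrt n\,\theta_A+x^\top t/\sqrt n+\bar E^\top(t_1-t)/\sqrt n+Z_0,
$$
where $Z_0\sim N(0,1)$ is independent of $(x,D,y)$.

If $\|t_1-t\|_1\le\rho$, deleting the third term changes the law of the data by at most $\rho\sqrt{\kappa/n}\to0$ in total variation. After this deletion, the conditional law of $y_0$ does not depend on $(b_1,t_1)$. We may therefore regard $\psi$ as a randomized test based on $(x,D,y)$, whose law we denote by $P_{b_1,t_1}$.

Moreover,
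$$
\mathrm{KL}(P_{b_1,t_1}\|P_{b_2,t_2})\le\tfrac12\|b_1-b_2\|_2^2+\tfrac\kappa2\|t_1-t_2\|_2^2. \tag{7}
$$
Hence two priors that can be coupled within Euclidean distance $o_P(1)$ give mixtures at total variation distance $o(1)$.

*Step 2: a prior on the null.* Let $(h,h_0)$, with $h_0\ge0$, attain the maximum in Lemma 4. With $\rho_2=\rho-\|h\|_1$, we have
$$
\omega=b^\top h+h_0a+L\rho_2 .
$$
Put $\bar t=t/a$, and take $G,H,N,\lambda'$ from Lemma 6. Let $\Pi$ be the $\Sigma$-orthogonal projection onto $\mathrm{span}\{t,h\}$, and set $G^\perp=G-\Pi G$. Then
$$
\mathbb E\|\Pi G\|_\Sigma^2\le2\kappa\max_j\mathrm{Var}(G_j)\to0 .
$$
For $f\in[0,1]$, define $b_f=b+\Sigma G^\perp-fh_0\Sigma\bar t$. The quantity
$$
g(f)=b_f^\top(t-fh)=b^\top t-f(b^\top h+h_0a)+f^2h_0\,\bar t^\top\Sigma h
$$
is nonrandom, and $g(0)>0$.

Let $f_1=1-k-\epsilon$. Since $L\rho\le\omega$, $\omega\to\infty$ and $\lambda'=(1-\epsilon+o(1))L$, we have for large $n$
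$$
g(f_1)\le f_1L\rho_2-2\epsilon\omega+\delta^2\le f_1\lambda'\rho_2 .
$$
By continuity, some $f\in[0,f_1]$ satisfies $0\le g(f)\le f_1\lambda'\rho_2$. Fix this $f$, and put
$$
\rho'=g(f)/\lambda'\le f_1\rho_2,\qquad t_f=t-fh-\frac{g(f)}{b_f^\top H}\,H .
$$
Then $b_f^\top t_f=0$ whenever $t_f$ is defined.

By Lemma 6(ii) and $\|b_f-b-\Sigma G\|_2=O_P(1)$, we have $b_f^\top H=\lambda'\{1+O_P(N^{-1/2})\}$. Consequently,
$$
\|t_f-(t-fh-\rho'H)\|_2=O_P(\rho/N)=o_P(1),\qquad \|t_f-t\|_1\le(f_1+o_P(1))\rho .
$$
The sparsity of $t_f$ is at most $s(\xi)+\|t_f-t\|_1/\tau\le(1-\epsilon+o_P(1))s$. Thus $(b_f,t_f)$ is a null parameter in $\Xi(s)$ with probability tending to one.

*Step 3: comparison with the alternative.* Let $b'=b+\Sigma G^\perp$ if $r=0$, and $b'=b$ if $r=r_*$. By (7) and Lemma 6(iii), the mixture $\mathbb EP_{b_f,t_f}$ is within $o(1)$ in total variation of
$$
\mathbb EP_{b'-fh_0\Sigma\bar t,\;t-fh}.
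$$
A valid test therefore rejects under this last mixture with probability at most $\alpha+o(1)$.

Given $(b',D)$, the laws $P_{b',t}$ and $P_{b'-fh_0\Sigma\bar t,\,t-fh}$ are Gaussian with a common covariance. Their Mahalanobis distance is $f(h_0^2+\|Dh\|_2^2)^{1/2}$. By Lemma 1, this is at most $\delta'=(1-\epsilon/2)\delta$ with probability tending to one.

Apply the Neyman–Pearson lemma conditionally, and then Jensen's inequality to the concave function $v\mapsto\Phi(\Phi^{-1}(v)+\delta')$. The rejection probability under $\mathbb EP_{b',t}$ is at most $\Phi(\delta'-z_\alpha)+o(1)$, and $\Phi(\delta'-z_\alpha)<1-\alpha'$.

This proves the claim for $r=r_*$. For $r=0$, note also that $b'^\top t=b^\top t$ and
$$
\mathbb E\|b'-b\|_2^2\le\kappa NL^2\le\kappa\omega_0^2/\log\ell .
$$
Hence $(b',t)$ lies in $\mathcal N(\xi)$ with probability tending to one. ∎

### Proof of attainment in Theorem 2

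We mark the given alternative with a superscript $0$, and let $(b,t,\Sigma)$ denote the true parameter. The test first certifies that $b$ is close to $b^0$ in all but $o(s)$ coordinates.

Let $u$ attain $\omega_*$ at $\xi^0$. Fix a small $\epsilon\in(0,1)$, and put
$$
\lambda=\max(L_*,\|b^0-\Sigma^0u\|_\infty),\qquad \Delta=\epsilon\omega_*/\rho,\qquad w=Du .
$$
Since $s\le p^\vartheta$, Lemma 4 gives $\rho\tau\le C\omega_*$. Thus $\epsilon\tau\le C\Delta$, with $C$ independent of $\epsilon$.

At most $\kappa\rho^2/(\epsilon\delta)^2$ coordinates satisfy $|(\Sigma^0u)_j|>\Delta$. Set $\mu_j=0$ for these coordinates. For the others, let $\mu_j$ be $\mu_j(\lambda)$ evaluated at $\xi^0$. For large $n$,
$$
\sum_je^{-I_*(\mu_j)}\le2\rho^2\ell,\qquad |b_j^0-(\Sigma^0u)_j|+\mu_j\sqrt{\Sigma^0_{jj}}\le\lambda+\Delta . \tag{8}
$$

*Step 1: counting displaced coordinates.* Put $\hat v_j^2=n\|D_j\|_2^2/m$ and $T_j=(x_j-b_j^0)/\hat v_j$. Then $T_j$ has a noncentral $t_m$ law with noncentrality $\chi_j=(b_j-b_j^0)/\sqrt{\Sigma_{jj}}$.

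For $j\in J=\{j:\mu_j\le4\tau\}$, put $m_j=\min(\mu_j,r_*)$ and $c_j=\mu_j+m_j+\epsilon\tau$. Let $F_j(\chi)$ be the probability that $|T_j|>c_j$ at noncentrality $\chi$. It increases with $|\chi|$. Define
$$
d_j=F_j(\mu_j+2\epsilon\tau)-F_j(0),\qquad \hat K=\sum_{j\in J}\frac{\mathbb I\{|T_j|>c_j\}-F_j(0)}{d_j}.
$$
Each summand has nonnegative mean. Call $j\in J$ *displaced* if $|\chi_j|\ge\mu_j+2\epsilon\tau$. The number of displaced coordinates is at most $\mathbb E\hat K$.

We have $c_j\le9\tau$. The event $|\hat v_j/\sqrt{\Sigma_{jj}}-1|>1/(9\tau)$ has probability at most $2e^{-n/(C\log p)}$, which is smaller than every negative power of $p$ for large $n$. Off this event, studentizing moves the threshold $c_j$ by at most one. Gaussian tail bounds then give, for large $n$,
$$
F_j(0)\le p^{-\epsilon^2/2}e^{-(\mu_j+m_j)^2/2},\qquad d_j\ge\tfrac14e^{-(m_j-\epsilon\tau/2)_+^2/2}.
$$
Since $(\mu_j+m_j)^2/2-m_j^2=I_*(\mu_j)$, it follows from (8) that
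$$
\sum_{j\in J}\frac{F_j(0)}{d_j^2}\le32p^{-\epsilon^2/2}\rho^2\ell=o(s^2),\qquad
\max_{j\in J}\frac1{d_j}\le4(1+\rho p^{-\epsilon^2/4})=o(s).
$$
Choose $K_n\ge1$ with $K_n=o(s)$ such that these two quantities are $o(K_n^2)$ and $o(K_n)$, respectively.

The $j$th summand of $\hat K$ depends only on the $j$th column of $E$. The correlation matrix $R$ of these columns has spectral norm at most $\kappa$. By Schur's inequality, the same holds for each entrywise power of $R$. Expand the summands in the orthonormal Hermite polynomials of the standardized columns. The covariance between equal polynomials of degree $d$ in columns $i$ and $j$ is $R_{ij}^d$, and different polynomials are uncorrelated. Hence
$$
\mathrm{Var}(\hat K)\le\kappa\sum_{j\in J}F_j(\chi_j)/d_j^2\le o(K_n^2)+o(K_n)\,\mathbb E\hat K . \tag{9}
$$

*Step 2: the test.* Let $\mathcal C$ be the event
$$
\hat K\le K_n,\quad \max_j|T_j|\le2\tau,\quad \max_j\big|\hat v_j-\sqrt{\Sigma^0_{jj}}\big|\le1/\tau,\quad \|D^\top w-\Sigma^0u\|_\infty\le\Delta .
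$$
At $\xi^0$, this event has probability tending to one by (9) and Lemma 1.

Under any sequence in $\Xi(s)$, and outside an event of vanishing probability, $\mathcal C$ implies three facts:

- at most $2K_n$ coordinates are displaced, by (9) and Chebyshev's inequality;
- $\max_j|\chi_j|\le4\tau$;
- $\max_j|\sqrt{\Sigma_{jj}}-\sqrt{\Sigma_{jj}^0}|\le2/\tau$.

Every coordinate that is not displaced then satisfies $|b_j-b_j^0|\le\mu_j\sqrt{\Sigma^0_{jj}}+2\sqrt\kappa\,\epsilon\tau+8$. By (8), for such a coordinate,
$$
|b_j-(D^\top w)_j|\le\lambda+C_0\Delta ,
$$
where $C_0\ge1$ does not depend on $\epsilon$. A displaced coordinate exceeds this bound by at most $4\sqrt\kappa\,\tau$. Lemma 2 and $K_n\tau^2=o(\omega_*)$ now give, on $\mathcal C$,
$$
|(b-D^\top w)^\top(\hat t-t)|\le\frac{s(\xi)}s(\rho\lambda+C_0\epsilon\omega_*)+o_P(\omega_*). \tag{10}
$$

Define $\hat\gamma_w$ and $\hat S_w$ as in Section 2, with $w$ in place of $\hat w$. Reject when $\mathcal C$ holds and
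$$
n\hat\gamma_w/\hat\sigma>\rho\lambda+(C_0+1)\epsilon\omega_*+z_\alpha\hat S_w .
$$
With $S_w=(a^2+\|w\|_2^2)^{1/2}$, we have
$$
n\hat\gamma_w=b^\top t+S_wW+\bar E^\top(\hat t-t)+(b-D^\top w)^\top(\hat t-t),\qquad W\sim N(0,1).
$$
The third term is $O_P(\rho)=o_P(\omega_*)$, because $\hat t$ is independent of $\bar E$. Also, $\hat S_w=(1+o_P(1))S_w+o_P(\omega_*)$.

By (10), rejection under the null implies $W>z_\alpha-o_P(1)$ outside an event of vanishing probability. The test is therefore valid. At $\xi^0$ we have $\rho\lambda+\delta S_w=(1+o_P(1))\omega_*$. If $\epsilon$ is small enough that $b^{0\top}t^0\ge\{1+k+(2C_0+2)\epsilon\}\omega_*$, the test rejects whenever $W\ge-z_{\alpha'}$, again outside an event of vanishing probability. ∎

### Proof of Corollary 1

We have $I_0(\mu)\le I_*(\mu)\le I_0(\sqrt2\mu)$ and $\mu_j(\sqrt2\lambda)\ge\sqrt2\mu_j(\lambda)$. Hence $L_*\le L_0\le\sqrt2L_*$, which gives the first claim.

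Similarly, $I_*(\mu)\le I_0(\mu+r_*)$ gives $L_0\le L_*+\sqrt\kappa\,r_*$. Thus $\omega_0\le\omega_*+\sqrt\kappa\,\rho r_*$. The second claim follows from $\omega_*\ge\rho\sqrt{\ell/2}$ and $r_*\le\tau$.

(i) Taking $u=\Sigma^{-1}b$ shows that $\omega_r=\rho L_r+o(s\log p)$. For each $\epsilon>0$, only $o(\rho^2)$ coordinates satisfy $|b_j|>\epsilon\tau$. The sum in (5) therefore lies between
$$
pe^{-I_r(\lambda/\sqrt v)}\quad\text{and}\quad o(\rho^2)+pe^{-I_r((\lambda-\epsilon\tau)_+/\sqrt v)} .
$$
It follows that $I_r(L_r/\sqrt v)\sim(1-2\vartheta)\log p$. Solving this with $r=0$ and with $r_*^2=(2\vartheta+o(1))\log p$ gives the two formulas.

(ii) Here $\|b\|_\infty\le L_r\le\|b\|_\infty+\sqrt\kappa\,\tau$. Taking $u=0$ gives $\rho L_r\le\omega_r\le\rho L_r+\delta a$.

(iii) At most $\rho^2\ell/2$ coordinates of $|b|$ exceed $\sqrt2\|b\|_2/(\rho\sqrt\ell)$. Hence $\rho L_r\le\sqrt{2/\ell}\,\|b\|_2+\sqrt\kappa\,\rho\tau=o(S)$, and $u=\Sigma^{-1}b$ gives $\omega_r\le(1+o(1))\delta S$. The reverse bound follows from Lemma 4 with $h=\delta\Sigma^{-1}b/S$ and $h_0=\delta a/S$. ∎

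### Proof of Proposition 1

Let $X=(A,M)$, $\hat\Sigma_X=X^\top X/n$, $\hat\beta=M^\top A/n$ and $g=(0,\hat\beta^\top)^\top$. In [3], the direction $\hat u$ minimizes $u^\top\hat\Sigma_Xu$ subject to
$$
\|\hat\Sigma_Xu-g\|_\infty\le\lambda\|g\|_2,\quad |g^\top\hat\Sigma_Xu-\|g\|_2^2|\le\lambda\|g\|_2^2,\quad \|Xu\|_\infty\le\mu\|g\|_2,
$$
where $\lambda\asymp\eta$ and $\mu\asymp\log n$. Here $\|g\|_2/n\to1$ in probability and $\hat\Sigma_Xe_1=e_1+g$. So $e_1$ is feasible, and $\|X\hat u\|_2^2\le n$, with probability tending to one.

Let $P$ be the projection onto $A$. Then $Xg=\|g\|_2^2A+(I-P)M\hat\beta$. The last vector has norm $O_P(\sqrt n\|g\|_2)$, because $(I-P)M$ is independent of $\hat\beta$ given $A$. The second constraint therefore forces $A^\top X\hat u/n\to1$ in probability.

The Lasso in [3] minimizes $n^{-1}\|Y-X\theta\|_2^2+\lambda_n\|\theta\|_1$. Consider the candidate $\hat\theta_M=0$, $\hat\theta_A=1+A^\top Z/n-\lambda_n/2$. Its residual $R=(I-P)Z+\lambda_nA/2$ is independent of $M$. Since $2\sqrt2<4$, it satisfies $2\|M^\top R\|_\infty/n<\lambda_n$ with probability tending to one. By the optimality conditions, the candidate is then the Lasso solution.

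The estimator of [3] thus equals
$$
(X\hat u)^\top R/n=(1+o_P(1))\lambda_n/2+O_P(n^{-1/2}).
$$
Its estimated variance, including the ridge term, is $O_P(1/n)$. The test statistic therefore diverges. ∎

## Appendix B Lemmas

**Lemma 1.** *(i) If $u$ is independent of $D$, then*
$$
\|Du\|_2=\{1+O_P(n^{-1/2})\}\|u\|_\Sigma,\qquad \|(D^\top D-\Sigma)u\|_\infty=O_P(\eta)\|u\|_\Sigma .
$$
*Both hold simultaneously for $p$ deterministic vectors, with $\eta$ in place of $n^{-1/2}$.*

*(ii) With probability tending to one, all $v\in\mathbb R^p$ satisfy*
$$
\|v\|_2\le C(\|Dv\|_2+\eta\|v\|_1),\qquad \|Dv\|_2\le C(\|v\|_2+\eta\|v\|_1).
$$

*Proof.* Part (i) follows from Bernstein's inequality and a union bound.

Theorem 1 of [20] concerns an $m\times p$ matrix $X$ with i.i.d. $N(0,\Sigma)$ rows. It states that, with probability at least $1-Ce^{-m/C}$,
$$
\|Xv\|_2/\sqrt m\ge\tfrac14\|v\|_\Sigma-9\max_j\sqrt{\Sigma_{jj}}\sqrt{\log p/m}\,\|v\|_1\quad\text{for all }v.
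$$
This gives the first inequality in (ii).

For the second, the Gaussian operator norm bound and a union bound show that all submatrices of $D$ with at most $n/\log p$ columns have norm at most $C$. Split $v$ into blocks of that size, in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $C\eta\|v\|_1$. ∎

**Lemma 2.** *Along any sequence in $\Xi(s)$,*
$$
\hat\sigma=1+O_P(n^{-1/2}),\qquad \|\hat t-t\|_1\le\{1+O_P(1/\tau)\}\,\tau s(\xi),\qquad \hat a-a=O_P(\rho+a/\sqrt n).
$$
*Moreover, $\|\hat t-t\|_\infty\le3\tau$ with probability tending to one.*

*Proof.* With probability tending to one, $2\|D^\top\bar Z\|_\infty\le\lambda_1\|\bar Z\|_2$, $\lambda_1\le C\eta$ and $\|\bar Z\|_2\le2\sqrt n$. Put
$$
d=\tilde t-t,\qquad \mathcal S=\{j:|t_j|>\tau\},\qquad R=\|y-D\tilde t\|_2-\|\bar Z\|_2 .
$$
Note that $|\mathcal S|\le s(\xi)$ and $\|t_{\mathcal S^c}\|_1\le\rho$. Convexity and the definition of $\tilde t$ give
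$$
-\tfrac12\lambda_1\|d\|_1\le R\le\lambda_1\min\{\|d\|_1,\ 2\|d_{\mathcal S}\|_1+2\rho-\|d\|_1\}.
$$
Hence $\|d\|_1\le4\sqrt s\|d\|_2+4\rho$. Also,
$$
\|Dd\|_2^2=R^2+2R\|\bar Z\|_2+2\bar Z^\top Dd\le C(\eta^2\|d\|_1^2+\tau\|d\|_1).
$$
By Lemma 1(ii), $\|d\|_1\le C\sqrt s\,\eta\|d\|_1+C\sqrt{\rho\|d\|_1}+4\rho$, so $\|d\|_1\le C\rho$. Thus $R=o_P(1)$, which proves the claim about $\hat\sigma$.

Apply Lemma 1(i) to the vectors $\Sigma^{-1}e_j$, which have $\Sigma$-norm at most one. Rescaling $D\Sigma^{-1}e_j$ into the unit ball shows that $\max_j\|e_j-D^\top w^{(j)}\|_\infty=O_P(\eta)$. Therefore, uniformly in $j$,
$$
\check t_j-t_j=w^{(j)\top}\bar Z+(e_j-D^\top w^{(j)})^\top d=w^{(j)\top}\bar Z+o_P(1).
$$
With probability tending to one, $\max_j|w^{(j)\top}\bar Z|\le\tau$, and so all these errors are below the threshold $\hat\sigma(\tau+1)$. Then each $\hat t_j$ lies between $0$ and $t_j$, and
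$$
|\hat t_j-t_j|\le\min\{|t_j|,\ \tau+2+|w^{(j)\top}\bar Z|\}.
$$
This gives the $\ell_\infty$ bound. Summing over $j$ bounds $\|\hat t-t\|_1$ by $\tau s(\xi)+\sum_{j\in\mathcal S}(2+|w^{(j)\top}\bar Z|)$, and the last sum has mean at most $3s(\xi)$. The claim about $\hat a$ follows from Lemma 1 and the triangle inequality. ∎

**Lemma 3.** *Along any sequence in $\Xi(s)$, there are $W\sim N(0,1)$ and $B$, with $|B|\le\rho\hat\lambda\,s(\xi)/s$, such that*
$$
n\hat\gamma=b^\top t+\hat SW+B+O_P(\ell^{-1/5})\,\hat\omega .
$$

*Proof.* From (4),
$$
n\hat\gamma=b^\top t+(\bar E^\top t+\hat w^\top\bar Z)+(x-D^\top\hat w)^\top(\hat t-t).
$$
By Lemma 2, the last term equals $B+O_P(\hat\omega/\tau)$ for some $B$ as stated. The middle term needs care because $\hat w$ depends on both $\bar E$ and $\bar Z$.

*An independent direction.* Let $W_1=\bar E^\top t/a$ and $x^\circ=x-W_1\Sigma t/a$, which are independent. If $a=0$, take $x^\circ=x$ and an auxiliary standard normal $W_1$. With another auxiliary standard normal $W_0$, put $\mathbf W=(W_0,W_1,\bar Z)$ and $V(w)=(1,a,w)$. Define
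$$
F(w)=\rho\max\{\sqrt\ell,\|x^\circ-D^\top w\|_\infty\}+\delta\|V(w)\|_2 .
$$
Let $w^\circ$ minimize $F$, with value $F^\circ\ge\rho\sqrt\ell+\delta a$. Put $\nu=V(w^\circ)/\|V(w^\circ)\|_2$. Since $\nu$ is independent of $\mathbf W$, the variable $W=\nu^\top\mathbf W$ is standard normal.

*Stability.* After minimizing over $\lambda$, the objective in (3) differs from $F$ by at most
$$
\rho\sqrt\kappa|W_1|+\delta(1+|\hat a-a|)=O_P(\ell^{-1/2})F^\circ,
$$
uniformly in $w$. So both $\hat\omega-F^\circ$ and $F(\hat w)-F^\circ$ are $O_P(\ell^{-1/2})F^\circ$.

By convexity, $w^\circ$ remains a minimizer when $\|V(w)\|_2$ is replaced by its tangent $\nu^\top V(w)$. Hence
$$
\delta\{\|V(w)\|_2-\nu^\top V(w)\}\le F(w)-F^\circ .
$$
The vector $R(w)=V(w)-\|V(w)\|_2\,\nu$ has squared norm $2\|V(w)\|_2\{\|V(w)\|_2-\nu^\top V(w)\}$. Therefore $\|R(\hat w)\|_2=O_P(\ell^{-1/4})F^\circ$.

*The remainder.* Let $w(\lambda)$ be the point of least norm in $\{w:\|x-D^\top w\|_\infty\le\lambda\}$, when this set is nonempty. Then $\hat w=w(\hat\lambda)$. These sets are convex and nested, so
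$$
\|w(\lambda)-w(\lambda')\|_2^2\le\big|\|w(\lambda)\|_2^2-\|w(\lambda')\|_2^2\big|.
$$
The map $R$ is 2-Lipschitz. The set $\{R(w(\lambda))/F^\circ:\|w(\lambda)\|_2\le2F^\circ/\delta\}$ thus has $\epsilon$-covering number at most $1+C/\epsilon^2$. It is determined by $(x,D)$, and so is independent of $\bar Z$.

For fixed $K$, apply Dudley's entropy bound [21, Theorem 8.1.3] to the elements of this set with norm at most $K\ell^{-1/4}$. The $\bar Z$ coordinates contribute $O_P(\ell^{-1/4}\sqrt{\log\ell})F^\circ$ to $R(\hat w)^\top\mathbf W$. The first two coordinates contribute $O_P(\ell^{-1/4})F^\circ$. Finally,
$$
\bar E^\top t+\hat w^\top\bar Z=\|V(\hat w)\|_2W+R(\hat w)^\top\mathbf W-W_0,
$$
and $|\|V(\hat w)\|_2-\hat S|\le1+|\hat a-a|$. ∎

**Lemma 4.** *For $r\in\{0,r_*\}$, the sum in (5) equals $\rho^2\ell$ at $\lambda=L_r$. Moreover, $L_r^2\ge\ell/2$, $L_0^2\ge\ell$, and*
$$
\omega_r=\max\big\{b^\top h+h_0a+L_r(\rho-\|h\|_1):\ \|h\|_1\le\rho,\ \|h\|_\Sigma^2+h_0^2\le\delta^2\big\}.
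$$

*Proof.* The sum is continuous in $\lambda$, equals $p>\rho^2\ell$ at zero, and is at least $pe^{-I_r(\lambda)}$. This gives the equality, as well as $I_r(L_r)\ge\ell-\log\ell\ge\ell/2$. The two lower bounds follow from $I_r(\mu)\le\mu^2$ and $I_0(\mu)=\mu^2/2$.

For the last claim, write
$$
\rho\max(L_r,\|v\|_\infty)=\max_{\|h\|_1\le\rho}\{h^\top v+L_r(\rho-\|h\|_1)\},
$$
$$
\delta(a^2+\|u\|_\Sigma^2)^{1/2}=\max_{h_0^2+\|h'\|_\Sigma^2\le\delta^2}\{h_0a+h'^\top\Sigma u\}.
$$
Insert these in (6) and exchange minimum and maximum by the minimax theorem. The infimum over $u$ is finite only if $h'=h$. ∎

**Lemma 5.** *Suppose that the data come from $\xi$ with $b$ replaced by $b'$, where $\|b'-b\|_2=o(\omega_0)$. Then $\hat\omega\le(1+o_P(1))\omega_0$, where $\omega_0$ is evaluated at $\xi$.*

*Proof.* Let $u$ attain $\omega_0$, and put $\lambda=\max(L_0,\|b-\Sigma u\|_\infty)$. Fix $\epsilon>0$, and set
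$$
\Delta=\epsilon\omega_0/\rho\ge\epsilon\sqrt\ell,\qquad d=\mathrm{soft}(b+\bar E-\Sigma u,\ \lambda+3\Delta).
$$
At most $\kappa\rho^2/(\epsilon\delta)^2$ coordinates have $|(\Sigma u)_j|>\Delta$, and for these $|d_j|\le|\bar E_j|$. The others have $|b_j|\le\lambda+\Delta$, so that
$$
|d_j|\le\big(|\bar E_j|-(\lambda-|b_j|)_+-\Delta\big)_+,\qquad \mathbb Ed_j^2\le\kappa e^{-\mu_j(\lambda)^2/2-\Delta^2/(2\kappa)} .
$$
By (5),
$$
\mathbb E\|d\|_2^2\le O(\rho^2)+\kappa\rho^2\ell e^{-\epsilon^2\ell/(2\kappa)}=o(\omega_0^2).
$$
Put $u'=u+\Sigma^{-1}(d+b'-b)$. This vector is independent of $D$, and it satisfies $\|x-\Sigma u'\|_\infty\le\lambda+3\Delta$ and $\|u'-u\|_\Sigma=o_P(\omega_0)$. Use $w=Du'$ in (3), noting that $\lambda\ge\sqrt\ell$. Lemmas 1 and 2, together with $\rho\eta\to0$, give $\hat\omega\le(1+3\epsilon+o_P(1))\omega_0$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

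**Lemma 6.** *Fix $\epsilon\in(0,1)$. Let $N=\rho^2/\log\ell$ if $r=0$, and $N=\rho\ell$ if $r=r_*$, so that $\rho/N\to0$. There are random vectors $G,H\in\mathbb R^p$ and a number $\lambda'=(1-\epsilon+o(1))L_r$ with the following properties.*

*(i) The $G_j$ are independent and centered, $\max_j\mathrm{Var}(G_j)\to0$, and $\mathbb E\|G\|_\Sigma^2\le NL_r^2$.*

*(ii) $\|H\|_1\le1+o_P(1)$, $\ \|H\|_2=O_P(N^{-1/2})$, and $(b+\Sigma G)^\top H=\lambda'\{1+O_P(N^{-1/2})\}$.*

*(iii) Let $b_1,t_1\in\mathbb R^p$ and $\rho'\in[0,\rho]$ be deterministic. In total variation, $\mathbb EP_{b_1+\Sigma G,\,t_1-\rho'H}$ is within $o(1)$ of $\mathbb EP_{b_1+\Sigma G,\,t_1}$ if $r=0$, and within $o(1)$ of $P_{b_1,t_1}$ if $r=r_*$.*

*Proof.* Write $L=L_r$, $\lambda=(1-\epsilon)L$, $\mu_j=\mu_j(L)$ and $\nu_j=\mu_j(\lambda)$. Let $U_j$ be independent Bernoulli variables with means
$$
\pi_j=\frac{N}{\rho^2\ell}\,e^{-I_r(\mu_j)} .
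$$
Then $\sum_j\pi_j=N$ by Lemma 4, and $\max_j\pi_j(1+\nu_j^2)\to0$. With $\varsigma_j$ the sign of $b_j$, taken to be $1$ at zero, set
$$
G_j=\frac{\varsigma_j\nu_j(U_j-\pi_j)}{\sqrt{\Sigma_{jj}}},\qquad H_j=\frac{\varsigma_jU_j}{N}\cdot\frac{\lambda}{\max(\lambda,|b_j|)} .
$$
Part (i) and the two norm bounds in (ii) follow directly.

The diagonal part of $(b+\Sigma G)^\top H$ is
$$
\sum_j(b_j+\Sigma_{jj}G_j)H_j=\frac\lambda N\sum_jc_jU_j
$$
for some constants $c_j\in[1-\pi_j,1]$. Let $\lambda'$ be its mean. Its variance is at most $\lambda^2/N$. The off-diagonal part $\sum_{i\ne j}\Sigma_{ij}G_iH_j$ has mean zero. Splitting $H$ into $\mathbb EH$ and $H-\mathbb EH$ bounds its variance by
$$
C\kappa^2\max_i\mathrm{Var}(G_i)\,\mathbb E\|H\|_2^2=o(1/N).
$$
This proves (ii).

For (iii), translate $x$ by $b_1$ and $y$ by $Dt_1$, so that we may take $b_1=t_1=0$. Condition on a design satisfying Lemma 1(ii). By Pinsker's inequality, it suffices to show that the conditional Kullback–Leibler divergence tends to zero.

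*A divergence bound.* The Gaussian logarithmic Sobolev inequality [22] states that a law $P$ with density $f$ relative to $N(0,I)$ satisfies $\mathrm{KL}(P\|N(0,I))\le\frac12\mathbb E_P\|\nabla\log f\|_2^2$. Let $P$ be the law of $V+\zeta$, where $V$ takes finitely many values and $\zeta\sim N(0,I)$ is independent of $V$. Then $\nabla\log f$ is the posterior mean of $V$, and so
$$
\mathrm{KL}(P\|N(0,I))\le\tfrac12\,\mathbb E\big\|\mathbb E[V\mid V+\zeta]\big\|_2^2 . \tag{11}
$$

*A posterior bound.* Put $q_j=\mathbb E\{\mathbb E[U_j\mid x,y]^2\}$. By Jensen's inequality, revealing all $U_i$ with $i\ne j$ can only increase $q_j$. After these are revealed, the cases $U_j=0$ and $U_j=1$ are Gaussian shifts at squared distance
$$
d_j^2\le\nu_j^2+(\rho/N)^2\|D_j\|_2^2\le\nu_j^2+1 .
$$
The second moment of the resulting posterior probability equals $\pi_j$ times its mean under $U_j=1$. Under $U_j=1$, this posterior probability is at most $\min\{1,2\pi_je^{d_j^2/2+d_jW}\}$, with $W\sim N(0,1)$. Since $\min(1,v)\le v^c$ for $c\in[0,1]$,
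$$
q_j\le C\pi_je^{\Psi_j(c)},\qquad \Psi_j(c)=c\log\pi_j+\tfrac12c(1+c)\nu_j^2 . \tag{12}
$$
Also, by Lemma 1(ii) and $\mathbb E\|H\|_1^2\le2$,
$$
\mathbb E\big\|\rho'D\,\mathbb E[H\mid x,y]\big\|_2^2\le C\frac{\rho^2}{N^2}\sum_jq_j+C\rho^2\eta^2 . \tag{13}
$$

*The case $r=0$.* The two mixtures give $x$ the same law. Apply (11) to $y$, conditionally on $x$. The divergence is then bounded by (13). Since $\nu_j\le(1-\epsilon)\mu_j$, the choice $c=\epsilon$ in (12) gives $q_j\le C\pi_j\ell^{-\epsilon}$. The divergence is therefore at most $C\ell^{-\epsilon}\log\ell+o(1)$, which tends to zero.

*The case $r=r_*$.* Apply (11) to $(\Sigma^{-1/2}x,y)$, with $V=(\Sigma^{1/2}G,-\rho'DH)$. The divergence is at most $\kappa\sum_j\nu_j^2q_j$ plus the bound (13). Here $\log\pi_j=-I_r(\mu_j)-r^2/2$.

If $\nu_j=0$, then $\Psi_j(1)\le-r^2/2$. Otherwise $\mu_j-\nu_j\ge\Delta:=\epsilon L/\sqrt\kappa$, so $\nu_j^2\le\mu_j^2-\Delta\mu_j$. There are two subcases.

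- If $\mu_j\le r$, then $\Psi_j(1)\le-r^2/2-\Delta^2$.
- If $\mu_j>r$, then $\log\pi_j=-\mu_j^2/2-\mu_jr$. With $v=\max(r,\Delta/2)\le\mu_j$,
$$
\Psi_j(v/\mu_j)\le\frac{v^2}2-vr-\frac{v\Delta}2\le-\frac{r^2}2-\frac{\Delta^2}8 .
$$

Since $Ne^{-r^2/2}=\ell$, we obtain
$$
\frac{\rho^2}{N^2}\sum_jq_j\le\frac C\ell,\qquad \sum_j\nu_j^2q_j\le C\ell L^2e^{-\epsilon^2L^2/(8\kappa)} .
$$
Both tend to zero, because $L^2\ge\ell/2\to\infty$. ∎
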